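# Robust Bayesian Inference in Polynomial Time: Rho-Posterior Guarantees for Log-Concave Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\rho$-estimator and the $\rho$-posterior satisfy Hellinger oracle inequalities whatever the law of the data, but their definitions give no way to compute them in high dimension. We show that such guarantees can be reached in polynomial time in every exponential family with a log-concave base measure. Given a sampler for the model, our algorithm returns an estimator with the optimal remainder $d/n$, together with weights for the observations. For a Gaussian prior and a Fisher information bounded from above, the ordinary posterior of the weighted sample and its Gaussian variational approximation satisfy the PAC-Bayesian oracle inequality of Khribch and Alquier (2026). The constants are universal, no lower bound on the Fisher information is needed, and the dimension may exceed the sample size. The main step estimates the Fisher information from contaminated data, by adding and removing Gaussian noise of increasing covariance. It relies only on a Poincaré inequality. For unrestricted exponential families, we show that the same guarantees are NP-hard to attain.

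## 1 Introduction and Motivation

### 1.1 Universal Estimation and Its Computational Cost

Let $X_1,\dots,X_n$ be independent with unknown laws $P_\star^1,\dots,P_\star^n$. The quality of a parameter $\theta$ is measured by
$$
\mathcal H_n^2(\theta)=\frac1n\sum_{i=1}^n\mathcal H^2(P_\star^i,P_\theta),\qquad \mathcal H^2(P,Q)=\frac12\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2 .
$$
In a $d$-dimensional exponential family, the $\rho$-estimators of Baraud, Birgé and Sart (2017) and Baraud and Birgé (2018) have risk of order at most $\inf_\theta\mathcal H_n^2(\theta)+d\log(n)/n$. This one inequality covers misspecification, contamination and outliers. Baraud and Birgé (2020) constructed a Bayesian analogue. Khribch and Alquier (2026) modified it into the $\tilde\rho$-posterior $\hat\rho$, for which they obtain, with probability $1-\delta$,
$$
\mathbb E_{\hat\rho}[\mathcal H_n^2(\theta)]\le C\left[\inf_\rho\left\{\mathbb E_\rho[\mathcal H_n^2(\theta)]+\frac{\mathrm{KL}(\rho\|\pi)}n\right\}+\frac{\log(1/\delta)}n\right].\tag{1.1}
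$$

All of these procedures compare each parameter with every competitor. Algorithms with guarantees of this type have been developed for low-dimensional parameters (Sart, 2016) and for univariate densities (Compton and Li, 2026).

For exponential families with Gaussian priors, Khribch and Alquier propose a variational saddle-point problem. Their convergence analysis assumes a margin $c_M\sigma_0^2>B^2/4$. Here $c_M\le1/4$, the number $\sigma_0^2$ bounds the Fisher information from below, and $B^2$ bounds the mean squared norm of the score. When the model is correct, $B^2\ge d\sigma_0^2$, so the margin condition fails. Their work thus leaves open whether (1.1) can be attained efficiently in high dimension.

### 1.2 Robust Inference via Spectral Filtering

Since the work of Diakonikolas et al. (2016) and Lai, Rao and Vempala (2016), a mean can be estimated robustly in polynomial time when a bound on the covariance is known. The covariance of a sufficient statistic is the Fisher information, which depends on the unknown parameter.

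Earlier results restrict this dependence. The bounds for robust gradient descent (Prasad et al., 2020) and robust Langevin sampling (Bhatia et al., 2024) involve a condition number. The result closest to ours is that of Diakonikolas, Kane, Stewart and Sun (2021). It gives nearly optimal total variation error under contamination, provided that the Fisher matrices of all members of the family agree up to constant factors.

### 1.3 The Unknown Fisher Metric

This proviso fails in simple models. For $\mathcal N(\theta,1)$ truncated to $[0,\infty)$, the Fisher information tends to $1$ as $\theta\to+\infty$ and behaves like $\theta^{-2}$ as $\theta\to-\infty$. For a convex truncation set in $\mathbb R^d$, the directions of small variance also rotate with $\theta$. To locate the parameter one needs the metric, and to evaluate the metric one needs the parameter.

One could estimate the covariance without using the model. Sum-of-squares methods do this for log-concave laws, with a sample size at least quadratic in $d$ (Kothari, Steinhardt and Steurer, 2018; Storozhenko, 2026). Statistical query lower bounds indicate that nearly $d^2$ observations are needed even for Gaussian laws of unknown covariance (Diakonikolas, Kane and Stewart, 2017). A remainder $d/n$ requires success as soon as $n$ is a large multiple of $d$. We therefore use the model to learn its own metric.

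### Our Contributions

Theorem 1 gives a polynomial-time estimator with a Hellinger oracle inequality, for any exponential family whose members satisfy a Poincaré inequality in their own Fisher metric. The remainder involves an effective dimension, and the only condition on the sample size is polylogarithmic. By the recent proof of the Kannan–Lovász–Simonovits conjecture, the constants are universal for log-concave families (Corollary 2).

Theorem 2 attains (1.1) for Gaussian priors. The posterior is the ordinary posterior of a reweighted sample, and its Gaussian variational approximation solves a strongly convex problem. When the model is correct, all weights equal one with high probability (Proposition 1).

We reach the guarantee of the $\tilde\rho$-posterior without sampling from it. Theorem 3 shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time procedure has this guarantee in all exponential families.

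The central ingredient is Proposition 2. It estimates the Fisher information up to a constant factor from a contaminated sample whose size is linear in the dimension.

### Organization

Section 2 states the results and describes the algorithm. Section 3 lists some limitations, and Appendix A contains the proofs.

### Setup and Notation

We write $|x|$ for the Euclidean norm, $\|x\|_B^2=x^\top Bx$, $x^{\otimes2}=xx^\top$, and $\|B\|$ for the operator norm. The letters $C$ and $c$ denote positive universal constants, which may change from line to line unless they carry a subscript.

Let $\mu$ be a $\sigma$-finite measure on $\mathbb R^d$ that is not carried by a hyperplane. Set
$$
A(\theta)=\log\int e^{\theta\cdot x}\mu(dx),\qquad p_\theta(x)=e^{\theta\cdot x-A(\theta)},\qquad P_\theta=p_\theta\cdot\mu .
$$
The mean of $P_\theta$ is $m(\theta)$. Its covariance $V(\theta)$ is the Fisher information. We set $\mathcal H_n^2(\theta)=1$ when $A(\theta)=\infty$. A family with sufficient statistic $T$ is handled by applying our procedure to the $T(X_i)$, and the bounds transfer by sufficiency and the triangle inequality.

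**Assumption 1 (Observations).** The variables $X_1,\dots,X_n\in\mathbb R^d$ are independent, with arbitrary laws.

**Assumption 2 (Poincaré inequality).** There are known numbers $\kappa\ge1$ and $R\ge2$, and a nonempty set $\Theta\subset\{A<\infty\}$, such that every $\theta\in\Theta$ satisfies $V(\theta)\preceq R^2I$ and
$$
\mathrm{Var}_{P_\theta}(g)\le\kappa\,\mathbb E_{P_\theta}\|\nabla g\|^2_{V(\theta)}\quad\text{for all locally Lipschitz }g\in L^2(P_\theta).\tag{1.2}
$$

**Assumption 3 (Sampler).** Given $v\in\mathbb R^d$ and $B\succeq0$, we can draw from the probability proportional to $\exp(v\cdot x-\|x\|_B^2/2)\,\mu(dx)$. If this measure has infinite mass, the output is arbitrary.

Running time counts arithmetic operations, spectral decompositions, Gaussian draws and calls to the sampler. The effective dimension and the complexity of a parameter are
$$
d_n(\theta)=\mathrm{tr}\big[V(\theta)(V(\theta)+I/n)^{-1}\big]\le d,\qquad D(\theta)=1+|\theta|^2+d_n(\theta).
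$$
Throughout, $\delta\in(0,1/2)$, and we suppose that, for a large enough $C$,
$$
n\ge C\kappa^4L\log(dL/\delta),\qquad\text{where } L=\lceil24\kappa\log(nR^2)\rceil .\tag{1.3}
$$

## 2 Main Results

The procedure of Section 2.3 returns an estimator $\hat\theta$ and weights $w\in[0,1]^n$. It requires no knowledge of the amount of contamination. Probabilities refer to both the data and the randomness of the procedure.

**Theorem 1 (Oracle inequality in polynomial time).** *Under Assumptions 1–3 and (1.3), Algorithm 1 runs in time polynomial in $n$, $d$ and $L$. With probability at least $1-\delta$,*
$$
\mathcal H_n^2(\hat\theta)\le C\kappa^5\left[\inf_{\theta\in\Theta}\left\{\mathcal H_n^2(\theta)+\frac{D(\theta)}n\right\}+\frac{\log(1/\delta)}n\right].\tag{2.1}
$$
*If the bracket is at most $c\kappa^{-5}$, the factor $\kappa^5$ can be omitted.*

A change of scale gives the parametric rate.

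**Corollary 1 (Parametric rate).** *Suppose also that $|\theta|\le R$ on $\Theta$, and that (1.3) holds with $R^2$ in place of $R$. Then there is a polynomial-time estimator such that, with probability at least $1-\delta$,*
$$
\mathcal H_n^2(\hat\theta)\le C\kappa^5\left[\inf_{\theta\in\Theta}\mathcal H_n^2(\theta)+\frac{d+\log(1/\delta)}n\right].
$$

*Proof.* Apply Theorem 1 to the observations $RX_i$ and the parameter $\theta/R$, for which $D\le d+2$. ∎

The radius $R$ affects only (1.3) and the running time, through its logarithm. The Gaussian location model shows that the order $d/n$ is optimal.

### 2.1 Application to Log-Concave Families

Bizeul, Klartag and Lehec (2026, Theorem 1.1), building on a criterion of Song and Zhang, proved that the Poincaré constant of every isotropic log-concave probability measure is bounded by a universal constant. See also Balasubramanian and Kasiviswanathan (2026). Exponential tilting preserves log-concavity, and (1.2) is affine invariant.

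**Corollary 2 (Log-concave base measure).** *If $\mu$ has a log-concave density, then (1.2) holds with a universal $\kappa$ wherever $A$ is finite.*

*Suppose further that $\mu(dx)=e^{-\phi(x)}\mathbf 1_{\mathcal K}(x)\,dx$. Here $\mathcal K$ is a convex body lying between the centered balls of radii $1/R$ and $R$, and $\phi$ is convex and $R$-Lipschitz. Then Assumption 2 holds with $\Theta=\mathbb R^d$, and Assumption 3 can be replaced by a membership oracle for $\mathcal K$ and an evaluation oracle for $\phi$. The failure probability becomes $2\delta$. The expected running time is polynomial in $n$, $d$, $\log(1/\delta)$ and $\log(R+\max_i|X_i|)$.*

The first statement covers Gaussian location models truncated to any convex set, however small its probability. It also covers maximum entropy laws on convex bodies, and $p\times p$ Wishart laws with unknown scale and at least $p+1$ degrees of freedom.

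Log-concavity is not necessary for (1.2). Multiplying a log-concave density by $e^g$ with $|g|\le b$ changes variances and Dirichlet forms by bounded factors, and gives $\kappa\le Ce^{4b}$.

### 2.2 Variational Approximation

An affine change of parameter reduces any nondegenerate Gaussian prior to $\pi=\mathcal N(0,I)$. With the weights $w$ from Algorithm 1, define
$$
\mathcal J_w(\rho)=\mathbb E_{\theta\sim\rho}\Big[-\sum_{i=1}^nw_i\log p_\theta(X_i)\Big]+\mathrm{KL}(\rho\|\pi),
$$
with value $+\infty$ when the divergence is infinite.

The minimizer of $\mathcal J_w$ is the strongly log-concave posterior proportional to $\pi(d\theta)\prod_ip_\theta(X_i)^{w_i}$. On Gaussian laws $\mathcal N(v,B^2)$ with $B\succ0$, the objective is strongly convex in $(v,B)$; see Challis and Barber (2013). Once the weights are known, what remains is an ordinary Bayesian computation.

**Theorem 2 (Variational oracle inequality).** *Suppose that Assumptions 1–3 and (1.3) hold with $\Theta=\mathbb R^d$. With probability at least $1-\delta$, every probability $\hat\rho$ such that*
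$$
\mathcal J_w(\hat\rho)\le1+\inf\{\mathcal J_w(\rho):\rho\text{ Gaussian}\}
$$
*satisfies*
$$
\mathbb E_{\hat\rho}[\mathcal H_n^2(\theta)]\le C\kappa^5\left[\inf_{\rho\in\mathcal P(\mathbb R^d)}\left\{\mathbb E_\rho[\mathcal H_n^2(\theta)]+\frac{\mathrm{KL}(\rho\|\pi)}n\right\}+\frac{\log(1/\delta)}n\right].\tag{2.2}
$$

The theorem applies to the weighted posterior and to its Gaussian approximation. In both cases the infimum in (2.2) runs over all probabilities. The ambient dimension enters only through its logarithm in (1.3).

Robustness costs nothing when the model is correct.

**Proposition 1 (Agreement with Bayes' rule).** *Under the assumptions of Theorem 1, suppose that $P_\star^i=P_{\bar\theta}$ for all $i$, with $\bar\theta\in\Theta$, and that*
$$
n\ge C\kappa^5\big(D(\bar\theta)+\log^2(n/\delta)\big)\log(2d/\delta).
$$
*Then $w_1=\dots=w_n=1$ with probability at least $1-\delta$.*

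### 2.3 Computational Analysis

#### The filter

We use the standard soft version of the filter of Diakonikolas et al. (2016). For points $z_1,\dots,z_\ell$ and weights $w$, let $\bar z_w=\sum w_iz_i/\sum w_i$, with $\bar z_w=0$ if $w=0$. Start from $w_i=1$. While the largest eigenvalue of $\frac1\ell\sum w_i(z_i-\bar z_w)^{\otimes2}$ exceeds a universal threshold $\lambda_0$, take a corresponding unit eigenvector $v$ and set
$$
s_i=\big(v\cdot(z_i-\bar z_w)\big)^2,\qquad w_i\leftarrow w_i\Big(1-\frac{s_i}{\max_{j:w_j>0}s_j}\Big).
$$
Each pass sets a new weight to zero, so there are at most $\ell$ passes. We denote the final value of $\bar z_w$ by $\mathrm{FM}(z_i)$.

#### Adding and removing noise

For $N\succ0$ and $y\in\mathbb R^d$, the sampler gives access to
$$
\nu_{N,y}(dx)\propto\exp\big(-\tfrac12\|x-y\|^2_{N^{-1}}\big)\,\mu(dx).
$$
Suppose that $X\sim P_{\bar\theta}$ and $\vartheta\sim\mathcal N(\bar\theta,N^{-1})$ are independent. Then $Y=X+N\vartheta$ is sufficient for $\bar\theta$, and $\nu_{N,Y}$ is the conditional law of $X$ given $Y$. If $X'$ is drawn from this law, $X-X'$ has covariance at most $2N$. This bound is known to us, so the filter can be applied to such differences.

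The algorithm replaces $\bar\theta$ by the current estimate and starts from a small $N$. The Poincaré inequality prevents $Y$ from revealing any linear function of $X$ too precisely. As a result, adding the conditional covariance to $N$ makes $N$ grow geometrically until it has the order of $\kappa V(\bar\theta)$.

Let $f(\Gamma)=\Gamma(I+\Gamma)^{-1}$. With a small universal constant $c_2$ fixed in Appendix A.2, set
$$
\gamma=\frac1{12\kappa},\qquad r=c_2\gamma,\qquad k=\Big\lfloor\frac{r^2n}{4L}\Big\rfloor,\qquad M=\Big\lceil\frac{192d^2}{\gamma^2}\Big\rceil .
$$
Let $\Pi(N)$ be the spectral projection of $N$ onto its eigenvalues larger than $2/(\gamma n)$.

**Algorithm 1.**

*Stage 1 (metric).* Split $\{1,\dots,n\}$ uniformly at random into batches $J_0,\dots,J_{L-1}$ of size $k$ and a remainder $J_*$. Set $\theta_0=0$ and $N_0=I/(2\gamma n)$. For $t=0,\dots,L-1$, with fresh randomness:

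1. For $i\in J_*\cup J_t$, draw $\vartheta_i\sim\mathcal N(\theta_t,N_t^{-1})$ and set $Y_i=X_i+N_t\vartheta_i$.
2. For $i\in J_*$, draw $X_i'\sim\nu_{N_t,Y_i}$ and set $\xi_i=N_t^{-1/2}(X_i-X_i')$. Let $\hat b_t=2\,\mathrm{FM}(\xi_i/2)$.
3. For $i\in J_t$, draw $X_{i,1},\dots,X_{i,2M}$ from $\nu_{N_t,Y_i}$. Set
$$
\hat\Gamma_i=\frac1{2M}\sum_{j=1}^M\big(N_t^{-1/2}(X_{i,2j}-X_{i,2j-1})\big)^{\otimes2},\qquad\hat F_t=\frac1k\sum_{i\in J_t}f(\hat\Gamma_i).
$$
4. Update
$$
N_{t+1}=(1-2\gamma)N_t+N_t^{1/2}\hat F_tN_t^{1/2}+\frac In,\qquad\theta_{t+1}=\Pi(N_{t+1})\big(\theta_t+N_t^{-1/2}\hat b_t\big).
$$

*Stage 2 (weights).* Set $\hat V=2N_L/\kappa$. Let $w$ be the filter weights of $\hat V^{-1/2}X_1,\dots,\hat V^{-1/2}X_n$.

*Stage 3 (estimator).* Start from $\theta=\theta_L$ and repeat the following $2L$ times. Draw $n^2$ points $X_j'$ from $P_\theta$, and set
$$
\hat m=(2\hat V)^{1/2}\,\mathrm{FM}\big((2\hat V)^{-1/2}X'_j\big),\qquad\theta\leftarrow\theta+\hat V^{-1}\big(\bar X_w-\hat m-\theta/n\big).
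$$
Return the last iterate as $\hat\theta$.

**Proposition 2 (Robust estimation of the Fisher information).** *Under the assumptions of Theorem 1, let $\bar\theta\in\Theta$ satisfy $\mathcal H_n^2(\bar\theta)+D(\bar\theta)/n\le c\kappa^{-5}$. With probability at least $1-\delta/4$,*
$$
V(\bar\theta)+\frac In\preceq\hat V\preceq24\Big(V(\bar\theta)+\frac In\Big),\qquad\|\theta_L-\bar\theta\|_{\hat V}\le r\sqrt{2/\kappa}.
$$

**Remark (Origin of the ingredients).** Step 2 is a filtered form of contrastive divergence (Hinton, 2002) for the recovery likelihood of Gao et al. (2021). Step 4 has the shape of the Bayesian learning rule of Khan and Rue (2023). For uncontaminated data, Glaser, Huang and Gretton (2024) analyze contrastive divergence, and Koehler, Heckett and Risteski (2023) relate isoperimetry to the efficiency of score matching. What we add is the coupling of the noise covariance to the precision of the estimate, and the proof that this iteration converges under contamination at a dimension-free rate.

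#### Hardness without isoperimetry

Let $\mu$ be given as a list of points of $\{0,1\}^d$ with positive integer masses, of total bit length $s$. Sampling from such a family and evaluating $A$ are easy.

**Theorem 3 (Hardness).** *Let $K$ be a constant and $q$ a polynomial. Suppose that a randomized algorithm runs in time polynomial in $s$ and $n$, and that for all such $\mu$ and all i.i.d. samples from a law $P_\star$ it satisfies*
$$
\mathbb E\big[\mathcal H^2(P_\star,P_{\hat\theta})\big]\le\inf_{\theta\in\mathbb R^d}\left\{K\,\mathcal H^2(P_\star,P_\theta)+\frac{q(s+|\theta|)}{\sqrt n}\right\}.\tag{2.3}
$$
*Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

A $\rho$-estimator satisfies (2.3). So does a draw from any posterior obeying (1.1) with $\pi=\mathcal N(0,I)$, even if the infimum there is restricted to Gaussian laws. To see this, take $\delta=1/n$ and $\rho=\mathcal N(\theta,I/n)$, and note that $\mathcal H^2(P_\theta,P_{\theta'})\le d|\theta-\theta'|^2/4$ because $V\preceq dI$.

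## 3 Conclusion

In log-concave exponential families, the Hellinger guarantees of $\rho$-estimation can be attained in polynomial time, with no loss in the order of the risk. Some structure is necessary. By Theorem 3, no choice of contrast function makes these guarantees tractable for every exponential family, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Our results have limits. Discrete families do not satisfy (1.2), and we claim no dimension-free value of $\kappa$ for nonlinear statistics such as those of Gaussian graphical models. The observations must be independent, so outliers chosen after inspection of the sample are not covered. The constants and the power of $\kappa$ have not been optimized, and the algorithm has not been tested numerically.

## A Proofs

### A.1 Technical Preliminaries

We use four known inequalities.

**(P1)** (Bobkov and Ledoux, 1997.) If $\theta\in\Theta$, $X\sim P_\theta$ and $g$ is Lipschitz with $\|\nabla g\|_{V(\theta)}\le1$, then $\mathbb E\exp\big((g(X)-\mathbb Eg(X))/\sqrt\kappa\big)\le3$.

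**(P2)** (Talagrand's inequality; Klein and Rio, 2005.) Let $z_1,\dots,z_\ell$ be independent. Consider a separable class of functions with $|g|\le b$ and $\frac1\ell\sum\mathrm{Var}\,g(z_i)\le\sigma^2$, and let $S=\sup_g\frac1\ell\sum(g(z_i)-\mathbb Eg(z_i))$. With probability at least $1-e^{-\tau}$,
$$
S\le2\mathbb ES+C\big(\sigma\sqrt{\tau/\ell}+b\tau/\ell\big).
$$

**(P3)** (Tropp, 2012.) Let $S_1,\dots,S_\ell$ be independent $d\times d$ matrices with $0\preceq S_i\preceq bI$, and let $\bar S$ be their average. Then $\mathbb P(\|\bar S-\mathbb E\bar S\|>bx)\le2de^{-\ell x^2/8}$. If $\mathbb E\bar S\preceq I$, then $\mathbb P(\|\bar S\|>8)\le de^{-\ell/b}$.

**(P4)** (Donsker–Varadhan formula for linear functions.) If $\pi=\mathcal N(0,I)$, then $|\mathbb E_\rho\theta|^2\le2\,\mathrm{KL}(\rho\|\pi)$.

The first lemma adapts known arguments to Hellinger perturbations. The truncation follows Lugosi and Mendelson (2021). The rounding and minimax steps follow Depersin and Lecué (2022) and Diakonikolas, Kane and Pensia (2020).

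**Lemma 1 (Filtering under Hellinger perturbations).** *There are universal constants $\lambda_0\ge8$, $C_0\ge1$ and $c_0>0$ with the following property. Let $Q$ have mean $b$ and covariance $\Sigma\preceq I$, with $\mathrm{tr}\,\Sigma\le D$. Let $z_i\sim Q_i$, $i\le\ell$, be independent, and suppose that $D,\tau>0$ satisfy*
$$
\frac1\ell\sum_i\mathcal H^2(Q_i,Q)+\frac{D+\tau}\ell\le\varepsilon\le c_0 .
$$
*With probability at least $1-2e^{-\tau}$, simultaneously for all matrices $B$ with $\|B\|\le1$, the filter weights of $(Bz_i)$ satisfy $\sum w_i\ge\ell/2$ and $|B(\bar z_w-b)|\le C_0\sqrt\varepsilon$.*

*Proof.* The weights are translation invariant, so take $b=0$. Write $\langle\cdot\rangle$ for the average over $i$, and let $\chi$ be the projection of $\mathbb R$ onto $[-\varepsilon^{-1/2},\varepsilon^{-1/2}]$.

*Truncated moments.* Let $\bar Q=\langle Q_i\rangle$. By convexity, $\|\sqrt{d\bar Q}-\sqrt{dQ}\|_2\le\sqrt{2\varepsilon}$. If $|g|\le\varepsilon^{-1/2}$ and $Qg^2\le1$, the triangle and Cauchy–Schwarz inequalities give
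$$
\bar Qg^2\le(1+\sqrt2)^2\le6,\qquad|\bar Qg-Qg|\le\sqrt{2\varepsilon}\,(2+\sqrt2)\le5\sqrt\varepsilon .\tag{A.1}
$$
Let $\varphi$ be $\chi$ or $\sqrt\varepsilon\chi^2$. Both are $2$-Lipschitz and bounded in absolute value by $|\chi|$. For $|v|\le1$ we have $|Q\chi(v\cdot z)|\le\sqrt\varepsilon$, so (A.1) gives $\bar Q\varphi(v\cdot z)\le6\sqrt\varepsilon$ and $\bar Q\varphi(v\cdot z)^2\le6$.

Applied to $g=\chi(|z|/\sqrt D)$, (A.1) also gives
$$
\bar Q(|z|^2>D/\varepsilon)\le6\varepsilon,\qquad\bar Q\big(|z|^2\mathbf 1\{|z|^2\le D/\varepsilon\}\big)\le6D .
$$
Consider the Rademacher average of the class $\{\varphi(v\cdot z):|v|\le1\}$. The points with $|z_i|^2>D/\varepsilon$ contribute at most $6\sqrt\varepsilon$. By the contraction principle, the others contribute at most $4\sqrt{6D/\ell}$. Symmetrization and (P2) now show that, with probability at least $1-2e^{-\tau}$,
$$
\langle\chi(v\cdot z)\rangle\le C_1\sqrt\varepsilon,\qquad\langle\chi(v\cdot z)^2\rangle\le C_1\qquad\text{for all }|v|\le1,\tag{A.2}
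$$
where $C_1\ge1$. The points $Bz_i$ inherit (A.2), and the rest of the proof uses nothing else. We may therefore take $B=I$.

*Reference weights.* Let $S\succeq0$ have trace one, and let $g\sim\mathcal N(0,S)$. We have $\mathbb E\chi(g\cdot z)^2\ge0.3\min(z^\top Sz,1/\varepsilon)$, and (A.2) gives $\langle\chi(g\cdot z)^2\rangle\le C_1\max(1,|g|^2)$. Hence
$$
\min_{\alpha\in[0,1]^\ell}\big\langle\alpha\,z^\top Sz+(1-\alpha)/\varepsilon\big\rangle=\big\langle\min(z^\top Sz,1/\varepsilon)\big\rangle\le C_2:=7C_1 .
$$
By the minimax theorem, a single $\alpha\in[0,1]^\ell$ satisfies $\langle\alpha z^{\otimes2}\rangle\preceq C_2I$ and $\langle1-\alpha\rangle\le C_2\varepsilon$. Set $\lambda_0=72C_2$ and $c_0=1/(64C_2)$.

*Invariant.* We claim that $\langle\alpha(1-w)\rangle\le\langle(1-\alpha)(1-w)\rangle$ throughout the filtering. This holds initially. It implies $\langle1-w\rangle\le2C_2\varepsilon$ and $\langle\alpha w\rangle\ge1/2$.

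Let $\lambda$ be the current top eigenvalue. Applying Cauchy–Schwarz to
$$
\langle\alpha w\rangle\bar z_w=\langle\alpha wz\rangle+\langle(1-\alpha)w(z-\bar z_w)\rangle
$$
gives $|\bar z_w|^2\le8C_2(1+\varepsilon\lambda)$. If $\lambda>\lambda_0$, it follows that
$$
\langle\alpha ws\rangle\le2C_2+2|\bar z_w|^2\le18C_2+16C_2\varepsilon\lambda\le\lambda/2=\langle ws\rangle/2 .
$$
A pass decreases $w_i$ in proportion to $w_is_i$, so it preserves the claim.

*Termination.* At the end $\lambda\le\lambda_0$, so $\langle w(v\cdot z)^2\rangle\le\lambda_0+|\bar z_w|^2\le C$ for unit vectors $v$. Since $x\le\chi(x)+\sqrt\varepsilon x^2$,
$$
\langle w\,v\cdot z\rangle\le\langle\chi(v\cdot z)\rangle+\varepsilon^{-1/2}\langle1-w\rangle+C\sqrt\varepsilon\le C\sqrt\varepsilon .
$$
Divide by $\langle w\rangle\ge1/2$ and maximize over $v$. ∎

**Lemma 2 (Local geometry).** *Let $a_0=c_1\kappa^{-3/2}$, with $c_1$ a small universal constant. For $\bar\theta\in\Theta$ and $\theta\in\mathbb R^d$, write*
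$$
V=V(\bar\theta),\quad u=\theta-\bar\theta,\quad a=\|u\|_V,\quad\Psi(\theta)=A(\theta)-A(\bar\theta)-u\cdot m(\bar\theta).
$$

*(i) If $a\le a_0$, then $\Psi(\theta)\le0.6a^2$, $V(\theta)\preceq2V$ and $\|m(\theta)-m(\bar\theta)-Vu\|_{V^{-1}}\le a/48$.*

*(ii) If $A(\theta)<\infty$, then $\Psi(\theta)\ge0.4\,a\min(a,a_0)$ and*
$$
0.04\min(a,a_0)^2\le\mathcal H^2(P_{\bar\theta},P_\theta)\le\Psi(\theta)/2 .
$$

*Proof.* Assume $u\ne0$, and let $X\sim P_{\bar\theta}$. For $\|v\|_V=1$ put $W_v=v\cdot(X-m(\bar\theta))$, and let $W=W_{u/a}$. By (P1), $\mathbb Ee^{|W_v|/\sqrt\kappa}\le6$. For $0\le x\le1/(4\sqrt\kappa)$, Taylor's formula and Hölder's inequality give
$$
\mathbb Ee^{xW}=1+\tfrac{x^2}2+O(\kappa^{3/2}x^3),\qquad\mathbb E[W_ve^{xW}]=x\,\mathbb E[W_vW]+O(\kappa x^2),
$$
$$
\mathbb E[W_v^2e^{xW}]=1+O(\kappa^{3/2}x).
$$
Let $g(x)=\log\mathbb Ee^{xW}$, so that $\Psi(\theta)=g(a)$. For small $c_1$ we obtain $0.4x^2\le g(x)\le0.6x^2$ on $[0,a_0]$. Since $dP_\theta/dP_{\bar\theta}=e^{aW-g(a)}$, the last two expansions complete the proof of (i).

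Convexity of $g$ gives the first bound in (ii). Next, $-\log(1-\mathcal H^2)=g(a)/2-g(a/2)$. This function of $a$ is nondecreasing by convexity, and it is at least $0.05a^2$ on $[0,a_0]$. It is at most $g(a)/2$ because $g\ge0$. Both Hellinger bounds follow. ∎

We now study one round of noising and denoising. Fix $\bar\theta\in\Theta$, $V=V(\bar\theta)$ and $N\succeq I/n$. Let $\mathbb E_e$ refer to independent variables $X\sim P_{\bar\theta}$ and $Z\sim\mathcal N(e,I)$, with
$$
Y=X+N\bar\theta+N^{1/2}Z .
$$
Form $\xi$ and $\hat\Gamma$ from $(X,Y)$ as in Algorithm 1, and define
$$
\Gamma(Y)=N^{-1/2}\,\mathrm{Cov}(\nu_{N,Y})\,N^{-1/2},\qquad G=\mathbb E_0\Gamma(Y),\qquad F=\mathbb E_0f(\Gamma(Y)).
$$

**Lemma 3 (Denoising).**

*(i) We have $0\preceq F\preceq G\preceq I$, $N^{1/2}GN^{1/2}\preceq V$ and $\mathrm{tr}\,G\le d_n(\bar\theta)$.*

*(ii) If $N\succeq sV$ with $s>0$, then $N^{1/2}FN^{1/2}\succeq\frac s{s+2\kappa}V$.*

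*(iii) If $|e|\le1$, the law of $\xi$ under $\mathbb E_e$ is within squared Hellinger distance $4|e|^4$ of a law $Q$ with covariance at most $3G$. The mean $b$ of $Q$ satisfies $|b+Ge|\le2|e|^2$.*

*(iv) We have $\|\mathbb E_0f(\hat\Gamma)-F\|\le\gamma/4$.*

*Proof.* When $e=0$, the density of $(X,Y)$ with respect to $\mu(dx)\,dy$ is proportional to
$$
\exp\big(\bar\theta\cdot x-\tfrac12\|y-x-N\bar\theta\|^2_{N^{-1}}\big)\propto\exp\big(\bar\theta\cdot y-\tfrac12\|y-x\|_{N^{-1}}^2\big).
$$
So $\nu_{N,Y}$ is the law of $X$ given $Y$. With $U=N^{-1/2}X$, we have $\Gamma(Y)=\mathrm{Cov}(U|Y)=\mathrm{Cov}(Z|Y)$.

We will use the following elementary fact twice. If a vector with covariance $S$ is observed with independent standard Gaussian noise, its best affine predictor has error covariance $f(S)$. The error covariance of the conditional expectation is no larger.

(i) The fact gives $G\preceq f(N^{-1/2}VN^{-1/2})$. The trace of the right side is $\mathrm{tr}[V(V+N)^{-1}]\le d_n(\bar\theta)$. The remaining claims follow from $f(S)\preceq I$ and $f(S)\preceq S$.

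(ii) Let $Y_2$ be a second observation of the same $X$, with independent noise. Applying the fact conditionally on $Y$ gives
$$
N^{1/2}FN^{1/2}\succeq\mathbb E\,\mathrm{Cov}(X|Y,Y_2)=\mathbb E\,\mathrm{Cov}(X|\tilde Y),
$$
where $\tilde Y=(Y+Y_2)/2-N\bar\theta=X+(N/2)^{1/2}\tilde Z$ and $\tilde Z$ is standard Gaussian.

We bound the right side by the variance contraction known from the proximal sampler (Chen et al., 2022). For a bounded measurable $\varphi$, let $g(x)=\mathbb E[\varphi(\tilde Y)|X=x]$. Then $(N/2)^{1/2}\nabla g(X)=\mathbb E[\varphi(\tilde Y)\tilde Z|X]$. Bessel's inequality and (1.2) give
$$
\mathrm{Var}\,\varphi(\tilde Y)\ge\mathrm{Var}\,g(X)+\frac s2\,\mathbb E\|\nabla g(X)\|_V^2\ge\Big(1+\frac s{2\kappa}\Big)\mathrm{Var}\,g(X).
$$
Consequently
$$
\mathrm{Cov}\big(v\cdot X,\varphi(\tilde Y)\big)^2=\mathrm{Cov}\big(v\cdot X,g(X)\big)^2\le\frac{2\kappa}{s+2\kappa}\|v\|_V^2\,\mathrm{Var}\,\varphi(\tilde Y).
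$$
The inequality between the outer terms extends to square integrable $\varphi$. Taking $\varphi(\tilde Y)=\mathbb E[v\cdot X|\tilde Y]$ and using the law of total variance proves (ii).

(iii) When $e=0$, we have $\xi=Z'-Z$, where $Z$ and $Z'$ are standard Gaussian and conditionally i.i.d. given $Y$. Hence
$$
\mathbb E_0\xi=0,\qquad\mathbb E_0\xi^{\otimes2}=2G,\qquad\mathbb E_0[\xi Z^\top]=-G .
$$
The joint law under $\mathbb E_e$ has density $\Lambda=\exp(e\cdot Z-|e|^2/2)$ with respect to that under $\mathbb E_0$. Let $\Lambda'$ be $1+e\cdot Z$ clipped to $[1/2,3/2]$. It has mean one by symmetry. In $L^2$ under $\mathbb E_0$,
$$
\|\Lambda-1-e\cdot Z\|_2^2=\exp(|e|^2)-1-|e|^2\le|e|^4,
$$
$$
\|\Lambda'-1-e\cdot Z\|_2\le\tfrac12\|(e\cdot Z)^2\|_2\le|e|^2 .
$$
Let $Q$ be the law of $\xi$ under the density $\Lambda'$. Since $\Lambda'\ge1/2$, the squared Hellinger distance is at most $\|\Lambda-\Lambda'\|_2^2\le4|e|^4$. Since $\Lambda'\le3/2$, the second moment matrix of $Q$ is at most $3G$. Finally, $b+Ge=\mathbb E_0[\xi(\Lambda'-1-e\cdot Z)]$ has norm at most $\sqrt2|e|^2$.

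(iv) Each normalized difference in $\hat\Gamma$ is a difference of two standard Gaussian vectors, so its norm has fourth moment at most $48d^2$. Given $Y$, the $M$ differences are i.i.d. and $\hat\Gamma$ has mean $\Gamma(Y)$. The mean squared Frobenius error of $\hat\Gamma$ is thus at most $12d^2/M\le(\gamma/4)^2$. By the resolvent identity, $f$ is $1$-Lipschitz in operator norm on positive semidefinite matrices. ∎

### A.2 Proof of Proposition 2

Write $V=V(\bar\theta)$, $D=D(\bar\theta)$ and $h=\mathcal H_n(\bar\theta)$. Fix $c_2\le1/(132C_0)$ small enough that $16r^4\le c_0$ and $r\sqrt{2/\kappa}\le a_0$ for all $\kappa\ge1$. For small $c$, the hypothesis gives
$$
h^2+D/n\le r^4,\qquad16D\log(6/r)\le r^4n .\tag{A.3}
$$

The update always preserves $N_t\succeq N_0\succeq I/n$. Let $F_t$ and $G_t$ be the matrices of Lemma 3 for $N=N_t$, and put $e_t=N_t^{1/2}(\theta_t-\bar\theta)$. In round $t$, the vectors $Z_i=N_t^{1/2}(\vartheta_i-\bar\theta)$ have law $\mathcal N(e_t,I)$ given the past.

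With $s_t=\kappa\min\{1,(1+\gamma)^t/(nR^2)\}$, we will propagate the invariant
$$
|e_t|\le r,\qquad s_tV\preceq N_t\preceq\gamma^{-1}(V+I/n).\tag{A.4}
$$
It holds at $t=0$, because $N_0=6\kappa I/n$ and $|e_0|^2\le r^4/(2\gamma)$. At $t=L$ it implies the proposition, because $s_L=\kappa$ and $N_L\succeq6\kappa I/n$.

**Step 1: one accurate round.** Suppose that (A.4) holds at time $t$, and that
$$
\|\hat F_t-F_t\|\le\gamma,\qquad|\hat b_t+G_te_t|\le\gamma r/12 .\tag{A.5}
$$
We show that (A.4) holds at time $t+1$. Let $B=(1-2\gamma)I+\hat F_t$ and $N^+=N_t^{1/2}BN_t^{1/2}=N_{t+1}-I/n$. Then
$$
(1-3\gamma)I+F_t\preceq B\preceq(1-\gamma)I+G_t .
$$
By Lemma 3(i), $N_{t+1}\preceq(1-\gamma)N_t+V+I/n$, which gives the upper bound in (A.4). By Lemma 3(ii) and $s_t\le\kappa$,
$$
N_{t+1}\succeq\Big(1-3\gamma+\frac1{3\kappa}\Big)s_tV=(1+\gamma)s_tV\succeq s_{t+1}V .
$$

Let $\theta^+=\theta_t+N_t^{-1/2}\hat b_t$. For $x\in[0,1]$ we have $1-\gamma+x\le(1-\gamma)(1+x)^2$, and therefore $(1-x)^2(1-\gamma+x)\le1-\gamma$. Applying this to the eigenvalues of $G_t$ gives
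$$
\begin{aligned}
\|\theta^+-\bar\theta\|_{N^+}=\|e_t+\hat b_t\|_B&\le\|(I-G_t)e_t\|_B+\sqrt2\,|\hat b_t+G_te_t|\\
&\le\sqrt{1-\gamma}\,r+\frac{\gamma r}8\le\Big(1-\frac{3\gamma}8\Big)r .
\end{aligned}
$$
The projection $\Pi=\Pi(N_{t+1})$ commutes with $N_{t+1}$ and $N^+$. On its range, $N^+\succeq(1-\gamma/2)N_{t+1}$. On its kernel, $N_{t+1}\preceq2I/(\gamma n)$. Since $\theta_{t+1}-\bar\theta=\Pi(\theta^+-\bar\theta)-(I-\Pi)\bar\theta$,
$$
|e_{t+1}|^2\le\frac{(1-3\gamma/8)^2}{1-\gamma/2}\,r^2+\frac{2|\bar\theta|^2}{\gamma n}\le\Big(1-\frac\gamma5\Big)r^2+\frac{2r^4}\gamma\le r^2 .
$$

**Step 2: the matrix estimate.** The average of $\mathrm{TV}(P_\star^i,P_{\bar\theta})$ over all $i$ is at most $\sqrt2h\le\gamma/8$. By Hoeffding's inequality for sampling without replacement, its average over every batch $J_t$ is at most $\gamma/4$, except with probability $Le^{-k\gamma^2/32}$. From now on we condition on such a partition.

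The observations in $J_t$ are unused before round $t$. Given a past on which (A.4) holds, the matrices $f(\hat\Gamma_i)$, $i\in J_t$, are therefore independent, and they lie between $0$ and $I$. By Lemma 3(iv) and the bound $\mathrm{TV}(\mathcal N(e_t,I),\mathcal N(0,I))\le r$, their conditional means satisfy
$$
\|\mathbb Ef(\hat\Gamma_i)-F_t\|\le\mathrm{TV}(P^i_\star,P_{\bar\theta})+r+\gamma/4 .
$$
The right side averages to at most $3\gamma/4$. By (P3), the first part of (A.5) fails with conditional probability at most $2de^{-k\gamma^2/128}$.

**Step 3: the mean estimate.** The observations in $J_*$ are used in every round, so $N_t$ and $e_t$ depend on them. We remove this dependence by a net for $e_t$ and a change of measure for $N_t$.

Under (A.4), the rank of $\Pi(N_t)$ is at most the number of eigenvalues of $V$ above $1/n$, hence at most $2D$. Also, $e_t$ belongs to $\mathcal E(N_t)$, where
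$$
\mathcal E(N)=\big\{N^{1/2}(\theta-\bar\theta):\theta\in\mathrm{range}\,\Pi(N)\big\}\cap\{e:|e|\le r\}.
$$
When $\mathcal E(N)$ is nonempty and $\Pi(N)$ has rank at most $2D$, this set is a ball of radius at most $r$ and dimension at most $2D$. Choose measurably an $(r^2/2)$-net $u_j(N)$ of it, indexed by $j\le(6/r)^{2D}$. For all other $N$, set $u_j(N)=0$.

Fix $t$ and $j$, and write $u=u_j(N_t)$. Let $E_{t,j}$ be the event that
$$
|e_s|\le r\ \text{ for all }s<t,\qquad|e_t-u|\le r^2/2,\qquad|\hat b_t+G_tu|>10C_0r^2 .
$$
Let $\mathbb Q$ be the law of a modified run of the algorithm, up to the computation of $\hat b_t$. It differs from the true law $\mathbb P$ in two ways:

- in each round $s<t$, the $Z_i$ with $i\in J_s$ are drawn from $\mathcal N(0,I)$;
- in round $t$, the $Z_i$ with $i\in J_*$ are drawn from $\mathcal N(u,I)$.

Under $\mathbb Q$, the recursion for $N_s$ involves neither $\theta_s$ nor the observations in $J_*$. So $N_t$ is independent of these observations, and the $\xi_i$ of round $t$ are independent given $N_t$.

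Let $Q$ be the law given by Lemma 3(iii) for $e=u$. By data processing and the triangle inequality, the conditional law of $\xi_i$ is within squared Hellinger distance $2\mathcal H^2(P_\star^i,P_{\bar\theta})+8r^4$ of $Q$. We have $|J_*|\ge n/2$. By (A.3) and Lemma 3(i), Lemma 1 applies to the $\xi_i/2$ with $\tau=r^4n$ and $\varepsilon=16r^4$. It gives $|\hat b_t+G_tu|\le8C_0r^2+2r^2$ outside an event of probability $2e^{-\tau}$. Hence
$$
\mathbb Q(E_{t,j})\le2e^{-r^4n}.
$$

The ratio $d\mathbb P/d\mathbb Q$ is a product of Gaussian likelihood ratios whose shifts are determined by the past. On $E_{t,j}$, the at most $Lk$ shifts of the first kind have norm at most $r$. The at most $n$ shifts of the second kind have norm at most $r^2/2$.

Let $\tilde\Lambda$ be the same product, with a factor replaced by $1$ whenever its shift exceeds the corresponding bound. Then $\tilde\Lambda=d\mathbb P/d\mathbb Q$ on $E_{t,j}$. A Gaussian likelihood ratio with shift $v$ has second moment $e^{|v|^2}$, so successive conditioning gives
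$$
\mathbb E_{\mathbb Q}\tilde\Lambda^2\le\exp(Lkr^2+nr^4/4)\le e^{r^4n/2}.
$$
By Cauchy–Schwarz, $\mathbb P(E_{t,j})\le2e^{-r^4n/4}$. By (A.3), the union of all the $E_{t,j}$ has probability at most $2Le^{-r^4n/8}$. Outside this union, whenever (A.4) has held up to time $t$,
$$
|\hat b_t+G_te_t|\le10C_0r^2+r^2/2\le\gamma r/12 .
$$

Combining the three steps, (A.4) holds up to time $L$ except with probability
$$
3dLe^{-k\gamma^2/128}+2Le^{-r^4n/8}.
$$
This is at most $\delta/4$ by (1.3). ∎

### A.3 Proof of Theorem 1

The algorithm calls the sampler $O(Ln^2+nd^2)$ times and runs the filter $3L+1$ times, so its cost is polynomial.

Choose $\bar\theta\in\Theta$ within a factor $2$ of the infimum in (2.1), and set
$$
\varepsilon=\mathcal H_n^2(\bar\theta)+\frac{D(\bar\theta)+\log(8/\delta)}n .\tag{A.6}
$$
If $\varepsilon>c\kappa^{-5}$, then (2.1) is trivial, since $\mathcal H_n^2\le1$. Assume that $\varepsilon\le c\kappa^{-5}$. We show that $\mathcal H_n^2(\hat\theta)\le C\varepsilon$.

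Let $V=V(\bar\theta)$ and $V_n=V+I/n$. Apply Lemma 1 to $z_i=V_n^{-1/2}X_i$ with $\tau=\log(8/\delta)$. On the event of Proposition 2, the matrix $B=\hat V^{-1/2}V_n^{1/2}$ has norm at most one. Lemma 1 is uniform in $B$, so the dependence of $\hat V$ on the data is harmless. With probability at least $1-\delta/2$, the conclusion of Proposition 2 holds together with
$$
n_w:=\sum_iw_i\ge\frac n2,\qquad\zeta:=\|\bar X_w-m(\bar\theta)\|_{V_n^{-1}}\le C\sqrt\varepsilon .\tag{A.7}
$$

Consider a step of Stage 3 from a point $\theta$ such that $u=\theta-\bar\theta$ satisfies $\|u\|_{\hat V}\le a_0$. The starting point $\theta_L$ has this property. By Lemma 2(i), $V(\theta)\preceq2V$. Lemma 1, with $\ell=n^2$ and $\tau=n$, then gives $\|\hat m-m(\theta)\|_{\hat V^{-1}}\le C/\sqrt n$, except with conditional probability $2e^{-n}$. The next error is
$$
u'=(I-\hat V^{-1}V_n)u+\hat V^{-1}\Big[\big(\bar X_w-m(\bar\theta)\big)-\frac{\bar\theta}n-\big(m(\theta)-m(\bar\theta)-Vu\big)-\big(\hat m-m(\theta)\big)\Big].
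$$
Using $V_n\preceq\hat V\preceq24V_n$ and Lemma 2(i),
$$
\|u'\|_{\hat V}\le\frac{23}{24}\|u\|_{\hat V}+\zeta+\frac{|\bar\theta|}{\sqrt n}+\frac{\|u\|_{\hat V}}{48}+\frac C{\sqrt n}\le\frac{47}{48}\|u\|_{\hat V}+C\sqrt\varepsilon .
$$
For small $c$ we have $48C\sqrt\varepsilon\le a_0$, so the condition $\|u\|_{\hat V}\le a_0$ persists. Since $(47/48)^{2L}\le1/n$, we obtain $\|\hat\theta-\bar\theta\|_V\le\min(a_0,C\sqrt\varepsilon)$. The additional failure probability is $4Le^{-n}\le\delta/2$.

By Lemma 2, $\mathcal H^2(P_{\bar\theta},P_{\hat\theta})\le C\varepsilon$. The proof ends with the inequality
$$
\mathcal H_n^2(\theta)\le2\mathcal H_n^2(\bar\theta)+2\mathcal H^2(P_{\bar\theta},P_\theta).\tag{A.8}
$$
∎

### A.4 Proof of Corollary 2

The bound on $\kappa$ is the cited theorem, applied to $P_\theta$ in isotropic position. The bounded support gives $A<\infty$ and $V\preceq R^2I$ everywhere.

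Let $g$ be convex and $\Lambda$-Lipschitz on $\mathcal K$, with $\Lambda\ge1$. The algorithms of Lovász and Vempala (2006) sample the density proportional to $e^{-g}\mathbf 1_{\mathcal K}$ to total variation accuracy $\eta$, in time polynomial in $d$, $\log(\Lambda R)$ and $\log(1/\eta)$. A query $(v,B)$ to our sampler has $\Lambda\le R+|v|+R\|B\|$.

In Algorithm 1 we always have $\|B\|\le n$, and $v$ is either $N_t^{-1}X_i+\vartheta_i$ or an iterate. A filtered mean is zero or a convex combination of its inputs. Each update therefore increases $|\theta|$ by at most $n(R+\max_i|X_i|)$. Also, $\vartheta_i-\theta_t$ is Gaussian with covariance at most $nI$. So every fixed moment of $\log\Lambda$ is polynomially bounded.

Take $\eta$ to be $\delta$ divided by the number of queries. The exact and approximate runs can then be coupled to agree with probability at least $1-\delta$. ∎

### A.5 Proof of Theorem 2

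We first extract a single good parameter from the PAC-Bayesian bound. Set
$$
\beta=\inf_\rho\Big\{\mathbb E_\rho[\mathcal H_n^2(\theta)]+\frac{\mathrm{KL}(\rho\|\pi)}n\Big\}+\frac1n .
$$

**Lemma 4.** *If $\Theta=\mathbb R^d$ and $\beta\le c\kappa^{-3}$, there is a $\bar\theta$ such that*
$$
n\mathcal H_n^2(\bar\theta)+|\bar\theta|^2+\log\det\big(I+nV(\bar\theta)\big)\le Cn\beta .
$$

*Proof.* Take a $\rho$ whose objective is at most $\beta$, and let $S=\{\mathcal H_n^2\le2\beta\}$. Then $\rho(S)\ge1/2$. By data processing, $\mathrm{KL}(\rho\|\pi)\ge\rho(S)\log(1/\pi(S))-\log2$, so $\pi(S)\ge e^{-4n\beta}$. Let $\bar\theta$ be the mean of $\pi(\cdot|S)$. By (P4), $|\bar\theta|^2\le8n\beta$.

Fix $\theta'\in S$. Every $\theta\in S$ has $\mathcal H^2(P_{\theta'},P_\theta)\le8\beta$. By Lemma 2(ii), $S$ lies in the ellipsoid $\{\|\theta-\theta'\|^2_{V(\theta')}\le200\beta\}$. This ellipsoid is convex, so it contains $\bar\theta$, and Lemma 2 gives $\mathcal H^2(P_{\theta'},P_{\bar\theta})\le60\beta$.

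It follows that $\mathcal H_n^2(\bar\theta)\le C\beta$, and that $\mathcal H^2(P_{\bar\theta},P_\theta)\le C\beta$ on $S$. Applying Lemma 2(ii) at $\bar\theta$, with $V=V(\bar\theta)$, we get $\|\theta-\bar\theta\|_V^2\le C\beta$ on $S$. Hence
$$
e^{-Cn\beta}\le\int\exp\big(-\tfrac n2\|\theta-\bar\theta\|_V^2\big)\pi(d\theta)\le\det(I+nV)^{-1/2}.
$$
∎

Let $\beta'=\beta+\log(1/\delta)/n$, which is at most a constant times the bracket in (2.2). We may assume that $\beta'\le c\kappa^{-5}$, since (2.2) is otherwise trivial.

Take $\bar\theta$ from Lemma 4. Since $x/(1+x)\le\log(1+x)$, we have $d_n(\bar\theta)\le\log\det(I+nV)$. The quantity (A.6) is therefore at most $C\beta'$. The derivation of (A.7) used only that this quantity is at most $c\kappa^{-5}$. So (A.7) holds with probability at least $1-\delta/2$, and we may assume that $\zeta\le a_0/5$.

We use the notation of Lemma 2. Let $g=V_n^{-1}(\bar X_w-m(\bar\theta))$, so that $\zeta^2=\|g\|_V^2+|g|^2/n$. Up to a term that does not depend on $\rho$, the ratio $\mathcal J_w(\rho)/n_w$ equals
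$$
\Phi(\rho)=\mathbb E_\rho\Big[\Psi(\theta)-u^\top Vg-\frac{\theta\cdot g}n\Big]+\frac{\mathrm{KL}(\rho\|\pi)}{n_w}.
$$
By Lemma 2(ii), treating the cases $a\le a_0$ and $a>a_0$ separately,
$$
|u^\top Vg|\le a\zeta\le\tfrac12\Psi(\theta)+\tfrac54\zeta^2 .
$$
By (P4), $|\mathbb E_\rho[\theta\cdot g]|/n\le\mathrm{KL}(\rho\|\pi)/n+\zeta^2/2$. Since $n/2\le n_w\le n$, every $\rho$ with finite divergence satisfies
$$
\tfrac12\mathbb E_\rho\Psi-2\zeta^2\le\Phi(\rho)\le\tfrac32\mathbb E_\rho\Psi+\frac{3\,\mathrm{KL}(\rho\|\pi)}n+2\zeta^2 .\tag{A.9}
$$

We evaluate the upper bound at $\rho_1=\mathcal N(\bar\theta,(I+nV)^{-1})$. First,
$$
2\,\mathrm{KL}(\rho_1\|\pi)\le|\bar\theta|^2+\log\det(I+nV)\le Cn\beta .
$$
Under $\rho_1$, the variable $a$ is an $n^{-1/2}$-Lipschitz function of a standard Gaussian vector, and $\mathbb Ea^2=d_n(\bar\theta)/n\le a_0^2/4$. Thus $\rho_1(a>a_0)\le e^{-na_0^2/8}$.

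Assumption 2 gives $\Psi(\theta)\le R^2|u|^2/2$ everywhere, and $\mathbb E_{\rho_1}|u|^4\le3d^2$. By Lemma 2(i), Cauchy–Schwarz and (1.3),
$$
\mathbb E_{\rho_1}\Psi\le\frac{0.6\,d_n(\bar\theta)}n+R^2d\,e^{-na_0^2/16}\le\frac{d_n(\bar\theta)+1}n\le C\beta .
$$
Hence $\Phi(\hat\rho)\le\Phi(\rho_1)+2/n\le C\beta'$. The lower bound in (A.9) and Lemma 2(ii) give $\mathbb E_{\hat\rho}\mathcal H^2(P_{\bar\theta},P_\theta)\le C\beta'$. Inequality (A.8) then yields (2.2). ∎

### A.6 Proof of Proposition 1

Let $z_i=V_n^{-1/2}(X_i-m(\bar\theta))$ and $b=\sqrt{D(\bar\theta)}+\sqrt\kappa\log(12n/\delta)$. By (P1), $\max_i|z_i|\le b$ except with probability $\delta/4$. Applying (P3) to $z_i^{\otimes2}\mathbf 1\{|z_i|\le b\}$ gives $\|\frac1n\sum z_i^{\otimes2}\|\le8$, except with further probability $de^{-n/b^2}\le\delta/4$.

By Proposition 2, $\hat V\succeq V_n$ except with probability $\delta/4$. On these events, the empirical covariance of the $\hat V^{-1/2}X_i$ has norm at most $8\le\lambda_0$. The filter of Stage 2 therefore changes no weight. ∎

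### A.7 Proof of Theorem 3

It is NP-hard to approximate minimum set cover within any constant factor (Bellare et al., 1993). Consider an instance with $d$ sets, universe $\mathcal U$ and optimum $\mathrm{OPT}\ge1$. For $u\in\mathcal U$, let $x_u\in\{0,1\}^d$ indicate the sets that contain $u$. After duplicating sets and removing redundant elements, we may assume that the $x_u$ are distinct and that each has at least two nonzero entries.

Let $\mu$ give mass $d$ to the origin, mass $1$ to each basis vector $\mathbf e_j$, and mass $\omega=3d\,8^d$ to each $x_u$. Let $P_\star$ give mass $1/2$ to the origin and mass $1/(2d)$ to each $\mathbf e_j$.

*From a cover to a parameter.* Set $\theta_j=-\log(d+\omega|\mathcal U|)$ on an optimal cover, and $\theta_j=0$ elsewhere. The points $x_u$ and the $\mathbf e_j$ of the cover then have total tilted mass at most $1$, so $e^{A(\theta)}\le2d$. Thus $P_\theta\ge P_\star$ at the origin and at every $\mathbf e_j$ outside the cover. It follows that
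$$
\mathcal H^2(P_\star,P_\theta)\le\mathrm{TV}(P_\star,P_\theta)\le\frac{\mathrm{OPT}}{2d}.
$$

*From a parameter to a cover.* Given $\theta$, return $\{j:\theta_j\le-2\}$ if it is a cover, and all $d$ sets otherwise. We claim that the output has size at most $50d\,\mathcal H^2(P_\star,P_\theta)$.

If $P_\theta(\{0\})<1/4$, the origin alone contributes more than $1/50$ to $\mathcal H^2$, and the claim holds. Otherwise $e^{A(\theta)}\le4d$, so $\omega e^{\theta\cdot x_u}\le3d$ and $\theta\cdot x_u\le-2d$ for every $u$. Each element then lies in a set with $\theta_j\le-2$, so these sets form a cover. For each of them $P_\theta(\{\mathbf e_j\})\le e^{-2}/d$, and the point $\mathbf e_j$ contributes at least $1/(20d)$ to $\mathcal H^2$. This proves the claim.

The parameter built from the optimal cover has polynomial norm. We can thus choose a polynomial $n$ that makes its remainder in (2.3) at most $1/(2d)$. Simulate a sample from $P_\star$ and run the algorithm. The resulting cover has expected size at most $25(K+1)\mathrm{OPT}$. By Markov's inequality, it is a $75(K+1)$-approximation with probability at least $2/3$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
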